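# A Short Proof of the Approximation Bound for Orthogonal Low-Rank Tensor Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note simplifies the proof of the main theorem of [Yang, arXiv:2012.14594], an approximation bound for low-rank tensor approximation with any number of orthonormal factors. The algorithm, hypotheses and constants are unchanged, and both the deterministic and the randomized versions are covered. The proof follows one quantity, the total squared norm of the partially contracted tensors, and controls it by the $2\times2$ minors of a positive semidefinite matrix. A separate example shows that when all factors are orthonormal, the ratio of the deterministic versions is asymptotically sharp, including its dependence on the rank.

## 1 Introduction

Canonical polyadic approximation represents a tensor of order $d$ by $R$ rank-1 terms [7]. In its orthogonal variant, $t$ of the $d$ factor matrices must have orthonormal columns. The problem is usually solved by iterative methods [3, 6, 10], which benefit from a starting point of guaranteed quality.

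Yang gave such a guarantee for $t=1$ in [10]. In [11] he designed an algorithm based on polar decompositions and proved a bound for every $1\le t\le d$. That proof is the only one we know of. It uses six lemmas, passes through the nuclear norm, introduces auxiliary tensors to connect consecutive steps, and treats both the case $t=1$ and the first step of the loop separately.

We prove the same result, [11, Theorem 4.1], from one short lemma. Two changes make this possible. We run the induction on a quantity that already has the required form at both ends of the algorithm, and we estimate the polar step entry by entry, without singular values. We also answer a question from [11, Sect. 4.2]: the powers of $R$ cannot be removed from the guarantee of this algorithm.

Several ideas used here have earlier sources. The algorithm, the division of its loss between two steps, and the estimate by row lengths are Yang's [11]. Mode-by-mode contraction was analyzed for rank-1 approximation by He, Li and Zhang [4]. The inequality needed for the polar step is also known in quantum state discrimination. There Montanaro [9, Lemma 2.3] argues through the nuclear norm, while McIrvin, Mohan and Sikora [8, Theorem 1] bound off-diagonal terms by diagonal ones, essentially as we do. Our example hides a good solution behind a slightly larger bad one, as Fahrbach and Ghadiri [1] do for the higher-order SVD.

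Sect. 2 fixes notation and Sect. 3 recalls the algorithm. The proof is in Sect. 4.1 and is discussed in Sect. 4.2. Sect. 5 concludes. The example, which the proof does not use, is in Appendix A.

## 2 Preliminaries

Let $\mathcal A\in\mathbb R^{n_1\times\cdots\times n_d}$ with $d\ge3$. Let $1\le t\le d$, and assume $1\le R\le n_j$ for $j>d-t$. We write $\|\cdot\|_F$ for the Frobenius norm, $\otimes$ for the outer product, and $\times_j\mathbf u^\top$ for contraction with $\mathbf u$ in mode $j$. The mode-$d$ unfolding $A_{(d)}$ has singular values $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros if necessary.

With $U_j=[\mathbf u_{j,1},\ldots,\mathbf u_{j,R}]\in\mathbb R^{n_j\times R}$, the problem is

$$
\begin{aligned}
\max\quad &G(U_1,\ldots,U_d):=\sum_{i=1}^R\langle\mathcal A,\mathbf u_{1,i}\otimes\cdots\otimes\mathbf u_{d,i}\rangle^2\\
\text{s.t.}\quad&\|\mathbf u_{j,i}\|=1\ \text{ for all } i,j,\qquad U_j^\top U_j=I\ \text{ for } j>d-t.
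\end{aligned}\tag{2.1}
$$

Its optimal value is denoted by $G_{\max}$. We use two standard facts, both also needed in [11].

- **Polar decomposition** [5]. Every $V\in\mathbb R^{n\times R}$ with $n\ge R$ can be written as $V=UH$, where $U^\top U=I$ and $H\in\mathbb R^{R\times R}$ is symmetric positive semidefinite.
- **Ky Fan's maximum principle** [2]. If $W\in\mathbb R^{n_d\times R}$ and $W^\top W=I$, then $\|W^\top A_{(d)}\|_F^2\le\sum_{i=1}^R\lambda_i^2$.

## 3 Approximation Algorithm

Once $U_{j+1},\ldots,U_d$ are known, put

$$
\mathcal B_{j,i}:=\mathcal A\times_{j+1}\mathbf u_{j+1,i}^\top\cdots\times_d\mathbf u_{d,i}^\top\in\mathbb R^{n_1\times\cdots\times n_j}.
$$

This is a scalar when $j=0$. For $j\ge1$, let $M_{j,i}$ be its mode-$j$ unfolding, which has $n_j$ rows. Thus $M_{j,i}^\top\mathbf u_{j,i}$ is the vectorization of $\mathcal B_{j-1,i}$.

**Algorithm 1** (Yang [11]).

1. Take $R$ leading orthonormal left singular vectors of $A_{(d)}$ as the columns of $U_d$.
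2. For $j=d-1,\ldots,d-t+1$:
   - *Splitting.* For each $i$, choose a unit vector $\mathbf y_{j,i}$ as described below, and set $\mathbf v_{j,i}=M_{j,i}\mathbf y_{j,i}$.
   - *Gathering.* Obtain $U_j$ from a polar decomposition $[\mathbf v_{j,1},\ldots,\mathbf v_{j,R}]=U_jH_j$.
3. If $t<d$, set $(\mathbf u_{1,i},\ldots,\mathbf u_{d-t,i})=\texttt{rank1approx}(\mathcal B_{d-t,i})$ for each $i$.

**On the splitting procedures.** For $j=1$, the matrix $M=M_{j,i}$ has one column and $\mathbf y=1$. For $j\ge2$, there are three options:

- **(A)** $\mathbf y$ is a leading right singular vector of $M$.
- **(B)** $\mathbf y$ is a longest row of $M$, normalized.
- **(C)** $\mathbf y$ is a uniformly random row of $M$, normalized.

If the selected row is zero, any unit vector may be used. Ties and non-unique polar factors may be resolved arbitrarily.

**On the procedure `rank1approx`.** As in [11], this is any routine that maps each $\mathcal C\in\mathbb R^{n_1\times\cdots\times n_m}$ to unit vectors satisfying

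$$
\langle\mathcal C,\mathbf x_1\otimes\cdots\otimes\mathbf x_m\rangle\ge\|\mathcal C\|_F/\zeta(m).\tag{3.1}
$$

The factor $\zeta(m)\ge1$ is a parameter of the theorem. We set $\zeta(0)=1$.

## 4 Approximation Bound Analysis

Let $\beta_1=1$ and $\beta_j=1/n_j$ for $j\ge2$. The symbol $\mathsf E$ denotes expectation over the choices in (C), and can be deleted for (A) and (B). The quantity we follow is

$$
S_j:=\sum_{i=1}^R\|\mathcal B_{j,i}\|_F^2,\qquad d-t\le j\le d-1.
$$

### 4.1 Approximation bound for general tensors

**Lemma 4.1** (Chain inequality). *For $d-t<j<d$, we have $\mathsf E S_{j-1}\ge\dfrac{\beta_j}{R}\,\mathsf E S_j$.*

*Proof.* Condition on the choices made before step $j$, and drop the subscript $j$ from vectors and matrices.

If $\mathbf y_i$ is a normalized row of $M_i$, then the length of that row is an entry of $\mathbf v_i=M_i\mathbf y_i$. The mean squared row length is $\|M_i\|_F^2/n_j$. Hence (B) and (C) give

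$$
\beta_jS_j\le\mathsf E\sum_i\|\mathbf v_i\|^2.\tag{4.1}
$$

So does (A), which maximizes $\|M_i\mathbf y_i\|$. For $j=1$, (4.1) is an equality.

Next, $[\mathbf v_1,\ldots,\mathbf v_R]=UH$ with $U^\top U=I$, so $H$ has entries $h_{ik}=\mathbf u_i^\top M_k\mathbf y_k$. Its $2\times2$ principal minors are nonnegative, so $h_{ik}^2\le h_{ii}h_{kk}\le\frac12(h_{ii}^2+h_{kk}^2)$. Summing over $i,k$ and using $\|\mathbf y_i\|=1$, we get

$$
\sum_i\|\mathbf v_i\|^2=\sum_{i,k}h_{ik}^2\le R\sum_ih_{ii}^2\le R\sum_i\|M_i^\top\mathbf u_i\|^2=R\,S_{j-1}.\tag{4.2}
$$

Combine (4.1) with (4.2) and average over the earlier choices. ∎

**Theorem 4.1** (Approximation bound; [11, Theorem 4.1]). *Let $1\le t\le d$, and let $U_1,\ldots,U_d$ be the output of Algorithm 1. With Procedure (A) or (B),*

$$
G(U_1,\ldots,U_d)\ \ge\ \rho\sum_{i=1}^R\lambda_i^2\ \ge\ \rho\,G_{\max},
$$

*where*

$$
\rho:=\frac1{\zeta(d-t)^2}\prod_{j=d-t+1}^{d-1}\frac{\beta_j}{R}
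=\begin{cases}
\Big(R^{d-1}\prod_{j=2}^{d-1}n_j\Big)^{-1},&t=d,\\[2mm]
\Big(R^{t-1}\zeta(d-t)^2\prod_{j=d-t+1}^{d-1}n_j\Big)^{-1},&t<d.
\end{cases}
$$

*With Procedure (C), the same bounds hold for $\mathsf E\,G(U_1,\ldots,U_d)$.*

*Proof.* Step 1 gives $S_{d-1}=\|U_d^\top A_{(d)}\|_F^2=\sum_{i=1}^R\lambda_i^2$. Step 3 and (3.1) give $G\ge S_{d-t}/\zeta(d-t)^2$; for $t=d$ this is the identity $G=S_0$. Applying Lemma 4.1 to the $t-1$ steps in between proves the first inequality.

For the second, let $W_1,\ldots,W_d$ be feasible for (2.1). By the Cauchy–Schwarz inequality and Ky Fan's principle,

$$
G(W_1,\ldots,W_d)\le\sum_{i=1}^R\|\mathcal A\times_d\mathbf w_{d,i}^\top\|_F^2=\|W_d^\top A_{(d)}\|_F^2\le\sum_{i=1}^R\lambda_i^2.\qquad∎
$$

### 4.2 Discussions

First, we explain what has been removed. The induction in [11] runs on $\sum_i\langle\mathbf u_{j,i},\mathbf v_{j,i}\rangle^2$, and $S_j$ appears only as an intermediate term. The former sum is defined only inside the loop, so it must be converted at the start, between steps, and at the end. This accounts for the auxiliary tensors $\mathcal Y_{j,i}$, the artificial matrix $V_d$, and the separate cases $t=1$ and $j=d-1$ in that paper. None of them is needed with $S_j$. In addition, one $2\times2$ minor replaces the argument through the SVD of the gathered matrix, the identity $\langle U,V\rangle=\|V\|_*$, and the comparison of the nuclear and Frobenius norms.

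Second, the proof uses less than the polar property. Inequality (4.2) holds for any orthonormal $U$ whose range contains the $\mathbf v_i$ and which satisfies

$$
\langle\mathbf u_i,\mathbf v_k\rangle^2+\langle\mathbf u_k,\mathbf v_i\rangle^2\le\langle\mathbf u_i,\mathbf v_i\rangle^2+\langle\mathbf u_k,\mathbf v_k\rangle^2\qquad\text{for all }i,k.
$$

This says that exchanging two columns of $U$ does not increase $\sum_i\langle\mathbf u_i,\mathbf v_i\rangle^2$. Theorem 4.1 therefore remains true if the gathering step takes any $R$ orthonormal vectors whose span contains the $\mathbf v_i$, and orders them so that no exchange helps.

Third, on the basis of experiments with random tensors, [11, Sect. 4.2] asks whether $R$ can be removed from the ratio. In the worst case it cannot.

**Proposition 4.1.** *Let $t=d\ge3$, let $m\ge R$ be a power of $2$, and let $n=m+2R$. For every $\varepsilon>0$, there is a nonzero $\mathcal A\in\mathbb R^{n\times\cdots\times n}$ on which every run of Algorithm 1 with (A) or (B) gives*

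$$
G(U_1,\ldots,U_d)\le\frac{1+\varepsilon}{R^{d-1}(n-2R)^{d-2}}\,G_{\max}.
$$

The proof is in Appendix A. For fixed $d$ and $R$, this matches $\rho=1/(R^{d-1}n^{d-2})$ as $n\to\infty$. We make no sharpness claim for (C) or for $t<d$.

## 5 Conclusions

Yang's bound follows from one fact: each pass through the loop retains at least a fraction $\beta_j/R$ of the total squared norm, in expectation for the randomized procedure. One argument covers every $t$ and all three procedures. For $t=d$ and the deterministic procedures, the ratio is asymptotically attained, so a guarantee of better order would require changing the algorithm.

## Appendix A. Proof of Proposition 4.1

**The tensor.** Write $m=2^p$ and $\Gamma=\mathbb Z_2^p$. Choose distinct characters $\chi_1,\ldots,\chi_R:\Gamma\to\{\pm1\}$. Then $\chi_i(0)=1$, and $\sum_s\chi_i(s)\chi_k(s)=0$ for $i\ne k$.

Label the coordinate vectors of $\mathbb R^n$ as $\mathbf e_s$ ($s\in\Gamma$) and $\mathbf f_i,\mathbf g_i$ ($1\le i\le R$). Fix $0<\delta<1$. Put $\mathbf x_{i,0}=\mathbf e_0+\delta\mathbf g_i$, and $\mathbf x_{i,s}=\mathbf e_s$ for $s\ne0$. For $j\ge1$, define

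$$
\mathcal T^s_{j,i}:=\sum_{s_1+\cdots+s_j=s}\chi_i(s_1)\,\mathbf x_{i,s_1}\otimes\cdots\otimes\mathbf x_{i,s_j}.
$$

Set $\mathcal T^s_{0,i}:=[s=0]$, where $[\cdot]$ denotes the indicator. Then

$$
\mathcal T^0_{j,i}=\sum_{s\in\Gamma}\mathcal T^s_{j-1,i}\otimes\mathbf x_{i,s}\qquad(j\ge1).\tag{A.1}
$$

For fixed $i$, the vectors $\mathbf x_{i,s}$ are mutually orthogonal. Hence so are the tensors $\mathcal T^s_{j,i}$, $s\in\Gamma$, and

$$
\|\mathcal T^s_{j,i}\|_F^2=\sum_{s_1+\cdots+s_j=s}\ \prod_{l=1}^j\big(1+\delta^2[s_l=0]\big)=\frac{(m+\delta^2)^j-\delta^{2j}}m+\delta^{2j}[s=0].\tag{A.2}
$$

For the last equality, expand the product and note that forcing $q<j$ given indices to vanish leaves $m^{j-q-1}$ solutions. Thus $\tau_j:=\|\mathcal T^0_{j,i}\|_F$ is independent of $i$ and strictly exceeds $\|\mathcal T^s_{j,i}\|_F$ for $s\ne0$. Define

$$
\mathcal A:=\sum_{i=1}^R(1+\delta/i)\,\mathcal T^0_{d-1,i}\otimes\mathbf g_i+\tau_{d-1}\sum_{i=1}^R\mathbf f_i^{\otimes d}.
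$$

Taking every factor equal to $[\mathbf f_1,\ldots,\mathbf f_R]$ shows that $G_{\max}\ge R\tau_{d-1}^2\ge Rm^{d-2}$.

**Step 1 of the algorithm.** For $i\ne k$, we have $\langle\mathbf x_{i,s},\mathbf x_{k,s'}\rangle=[s=s']$. Therefore

$$
\langle\mathcal T^0_{d-1,i},\mathcal T^0_{d-1,k}\rangle=m^{d-3}\sum_s\chi_i(s)\chi_k(s)=0.
$$

The rows of $A_{(d)}$ are thus mutually orthogonal. The $R$ longest have distinct lengths and are indexed by the $\mathbf g_i$. It follows that $\mathbf u_{d,i}=\pm\mathbf g_i$.

**Step 2 of the algorithm.** We show by downward induction that $\mathcal B_{j,i}=\pm c_{j,i}\mathcal T^0_{j,i}$, where $c_{j,i}>0$ does not depend on the run. This holds for $j=d-1$ with $c_{d-1,i}=1+\delta/i$.

Assume it holds for some $j\ge1$. By (A.1) and (A.2), the term $s=0$ supplies both the unique largest singular value and the unique longest row of $M_{j,i}$. Both procedures therefore return $\mathbf v_{j,i}=\pm c_{j,i}\tau_{j-1}\mathbf x_{i,0}$.

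These $R$ vectors are linearly independent, so the columns of $U_j$ lie in their span. In particular, the columns are orthogonal to every $\mathbf e_s$ with $s\ne0$. Now (A.1) gives

$$
\mathcal B_{j-1,i}=\pm\frac{\langle\mathbf u_{j,i},\mathbf v_{j,i}\rangle}{\tau_{j-1}}\,\mathcal T^0_{j-1,i}.
$$

The numerator is the $i$-th diagonal entry of $H_j$, the square root of the Gram matrix of the $\mathbf v_{j,i}$. Changing the signs of these vectors does not change that diagonal. With $D=\operatorname{diag}(c_{j,1},\ldots,c_{j,R})$ and $J$ the $R\times R$ all-ones matrix, the induction closes with

$$
c_{j-1,i}=\Big(\big(D(J+\delta^2I)D\big)^{1/2}\Big)_{ii}>0.
$$

**The ratio.** The square root is continuous on positive semidefinite matrices, and $J^{1/2}=J/\sqrt R$. Hence $c_{j,i}\to R^{-(d-1-j)/2}$ as $\delta\to0$, and

$$
G(U_1,\ldots,U_d)=\sum_{i=1}^Rc_{0,i}^2\longrightarrow R^{2-d}.
$$

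Since $G_{\max}\ge Rm^{d-2}$, every sufficiently small $\delta$ gives the claim. ∎
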